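# The Optimal Competitive Factor of Online Power Management with Hard Deadlines and No Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online power-down scheduling of preemptive jobs with hard deadlines. The input is promised to fit on one processor, and each job must stay on the processor that starts it. We ask how much energy additional processors can save, as a function of the ratio $\rho\in(0,1]$ of standby power to busy power. We show that the best competitive factor of a deterministic algorithm is exactly
$$\frac{3+\sqrt{1+4\rho}}{2}$$
for every number of processors from two upward. In the worst case, $\rho=1$, this is $(3+\sqrt5)/2\approx2.618$, which closes the gap between the known bounds $2.1$ and $3$.

We then consider $k$ such job streams on $h$ processors, compared with one dedicated processor per stream. The same factor is optimal for all $h\ge 2k$. For $k<h<2k$ and fixed $\rho$, we give a lower bound of $\Omega(k/(h-k))$ for deterministic algorithms without migration, which matches the known upper bound up to a constant factor.

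## 1 Introduction

An idle processor can be switched off, but waking it again costs energy. When jobs have deadlines, a scheduler can reduce the number of wake-ups by postponing jobs and running them in batches. An online scheduler takes a risk in doing so, because a postponed job may collide with an urgent one that arrives later. It therefore needs a spare processor, even if the whole input fits on one.

If jobs cannot be postponed, the problem is ski rental, whose optimal deterministic factor is $2$ [11]. Augustine et al. [2] treat the extension to several sleep states. Irani et al. [10] introduced procrastination for deadline scheduling with a sleep state. Offline, the single-processor problem is solvable in polynomial time [3], and the multiprocessor problem has a constant-factor approximation [1].

The online problem for inputs that fit on one processor is due to Chen, Kao, Lee, Rutter and Wagner [6, 7]. They gave a $4$-competitive algorithm on two processors and a lower bound of $2.06$. For $k$ streams on $h>k$ processors, they obtained the factor $4\lceil k/(h-k)\rceil$ against schedules that give each stream its own processor [7]. Liang, Iwama and Liao [12] improved the two-processor bounds to $3$ and $2.1$, the best we know of. Both lower bounds take standby power equal to busy power. Recently, Bidlingmaier [4] related the problem with migration and unrestricted inputs to online machine minimization.

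**Our Focus and Contribution.** The algorithms of [6, 12] use two processors per stream, and their guarantees do not improve when standby is cheap. We ask what further processors are worth, and how the answer depends on the ratio $\rho$ of standby to busy power. We consider deterministic algorithms that keep each job on one processor, and jobs of arbitrary positive length. Let
$$R(\rho)=\frac{3+\sqrt{1+4\rho}}{2}.$$

First, no such algorithm has a factor below $R(\rho)$, however many processors it uses (Theorem 4). In particular, the problem is strictly harder than ski rental for every $\rho>0$.

Second, two processors suffice to attain $R(\rho)$ (Theorem 9). Our algorithm assigns each job on arrival, and its guarantee holds against offline schedules that may migrate jobs among any number of processors. So neither a third processor nor a delayed assignment improves the factor.

Third, the trade-off in [7] between processors and energy is inherent. With $k$ streams and $h>k$ processors, the factor is at least $\rho\left(\frac{k}{4(h-k)}-\frac12\right)$, and for $h\ge2k$ it is exactly $R(\rho)$ (Theorem 10).

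The proofs of the technical lemmas are in the appendix.

## 2 Notations and Problem Definition

**The Jobs.** The input is a finite set of jobs $j=(a_j,d_j,c_j)$, with real arrival time $a_j$, deadline $d_j$ and size $c_j>0$. A job becomes known at time $a_j$. It is *urgent* if $c_j=d_j-a_j$.

**Energy Consumption.** Processors are identical and initially off. A wake-up costs $E_w>0$. A processor that is on uses power $\psi_b$ while executing a job and $\psi_\sigma$ otherwise, where $0<\psi_\sigma\le\psi_b$. We choose units so that $E_w=\psi_\sigma=1$, and write $\rho=\psi_\sigma/\psi_b$ and $\beta=1/\rho$.

The *base cost* of a schedule is its number of wake-ups plus the total on-time of its processors. Its energy is
$$\mathrm E=\text{base cost}+(\beta-1)\cdot\text{total size of the jobs}.$$
Throughout, $u$ is the positive root of
$$u(1+u)=\rho .$$
Thus $u<0.62$, and $R:=R(\rho)=2+u$.

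**Job Scheduling.** A schedule consists of finitely many half-open intervals of execution and on-time, and it must meet all deadlines. Preemption is allowed. As in [7, 12], online schedules are non-migratory: once a processor has started a job, no other processor executes it. (The feasibility formula displayed in [6] would also permit restarting a job from scratch on another processor. Our upper bound holds under either reading, but our lower bounds exclude restarts.)

An algorithm is $r$-competitive if its energy is at most $r\cdot\mathrm{OPT}$ plus a constant independent of the input. Our upper bound needs no additive constant.

**The Schedulability of the Jobs.** We write EDF for the earliest-deadline-first rule.

**Lemma 1** (Chetto and Chetto [9]). *A job set can be scheduled on one processor if and only if*
$$\sum_{j:\ \ell\le a_j,\ d_j\le r}c_j\le r-\ell\qquad\text{for all }\ell<r. \tag{1}$$
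*In that case EDF meets all deadlines.*

We assume Condition (1) for the input, and in Section 4.3 for each stream. By the next lemma, it does not matter how many processors the offline optimum may use. Its proof adapts the interval-extension idea of [1].

**Lemma 2.** *Under Condition (1), every schedule, on any number of processors and with or without migration, can be replaced by a single-processor schedule of no greater energy.*

## 3 Problem Lower Bound

Fix a deterministic non-migratory algorithm $\Pi$ and a small $\eta>0$. The adversary can simulate what $\Pi$ would do if no further job arrived. Releasing a job at time $t$ does not change the behavior of $\Pi$ before $t$.

The adversary plays in rounds. As in [6], a round opens with one tiny flexible job. If $\Pi$ postpones it, the adversary waits until $\Pi$ starts it, and then builds a stack of nested jobs. Each new job arrives just after $\Pi$ has started the previous one. Nested jobs were also used against non-migratory algorithms by Chen, Megow and Schewior [8], to bound the number of machines.

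The point of our stack is that every job after the first large one is much smaller than the amount by which $\Pi$ is behind. When $\Pi$ finally wakes a second processor, it has too little unstarted work to catch up. It must then keep both processors on while the stack drains.

**A round.** A round starts at a time $a$ when all earlier deadlines have passed and all processors have been off for a positive time. It has a parameter $U\in[2\eta,1]$ and ends at $b=a+U+\eta$. Wake-ups are counted from time $a$.

The adversary releases $j_0=(a,a+U,\eta)$. Shift the clock so that $\Pi$, given no further job, starts $j_0$ at time $0$. Put $T=a+U$. Then $\eta\le T\le1$ and $b=T+\eta$.

**Case 1: $a>-\eta$.** If some processor is on at every time in $[0,T)$, nothing more is released. Otherwise, the adversary picks $t\in(0,T)$ inside a period in which all processors are off, and releases $(t,b,\eta)$.

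**Case 2: $a\le-\eta$.** Let $p=\eta/4$ and $\varepsilon=p^2/4$. Set
$$c_0=\eta,\qquad c_1=T/2,\qquad c_i=p\ \ (i\ge2),$$
$$d_0=d_1=T,\qquad d_{i+1}=d_i-c_i+2\varepsilon\ \ (i\ge1).$$
For $i\ge1$, let $a_i$ be the time $\varepsilon$ after $\Pi$ starts $j_{i-1}$. There are two stages.

*Stacking.* This stage ends at the time $\tau$ of the second wake-up of $\Pi$, and it releases no job after $\tau$. At time $a_1=\varepsilon$, the adversary releases $j_1=(a_1,d_1,c_1)$. At time $a_{n+1}$, for $n\ge1$, it computes
$$\mu=\min_{1\le i\le n+1}\Big(d_i-a_i-\sum_{l=i}^{n}c_l\Big). \tag{2}$$
If $\mu\ge p$, it releases $j_{n+1}=(a_{n+1},d_{n+1},p)$. Otherwise it releases the urgent job $(a_{n+1},a_{n+1}+\mu,\mu)$. We show that this job forces the second wake-up at once.

*Closing.* If $\tau<\varepsilon$, nothing more is released. Otherwise, consider a reference processor that executes $j_0$ in $[-\eta,0)$ and the other jobs by EDF without delay. Let $Z(t)$ be its remaining work and $Z_\Pi(t)$ that of $\Pi$.

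Call $t\in[\tau,T)$ *exposed* if no processor of $\Pi$ is on at $t$, or if exactly one is on and $Z_\Pi(t)>Z(t)$. If there is an exposed time, the adversary picks one at which no processor is switched, and releases the job $(t,\,b,\,b-t-Z(t))$.

**Lemma 3.** *The jobs of a round satisfy Condition (1). If $W$ is their total size, one of the following holds.*

- *(I) The only job is $j_0$, and the base cost of $\Pi$ in $[a,b)$ is at least $1+U-\eta$.*
- *(II) One processor can execute all the jobs within $[b-W-2\eta,\,b]$, and the base cost of $\Pi$ in $[a,b)$ is at least $2+2W-4\eta$.*

It remains to choose $U$ in each round. We do so using the work function of the offline problem, in the sense of [5].

**Theorem 4.** *For every $\rho\in(0,1]$, no deterministic non-migratory online algorithm has a competitive factor below $R(\rho)$ on inputs satisfying Condition (1), whatever its number of processors.*

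*Proof.* At the start or end of a round, let $w$ be the least energy of a single-processor schedule for the jobs released so far. Let $v$ be the least energy spent so far by such a schedule if its processor must now be on. Then $\gamma:=v-w$ lies in $[0,1]$. Define
$$\Psi=(R-1)w+v=Rw+\gamma .$$
The adversary starts each round with $U=u\gamma+2\eta$. We show that $\Pi$ pays for the increase of $\Psi$, up to $O(\eta)$ per round. The hidden constants depend only on $\rho$. Primes denote values at time $b$.

Suppose (I) holds. Executing $j_0$ on arrival gives $w'\le w+\gamma+O(\eta)$. Executing it at its deadline gives $v'\le w+1+O(\eta)$. Hence
$$\Psi'-\Psi\le(R-1)\gamma+(1-\gamma)+O(\eta)=1+u\gamma+O(\eta),$$
which $\Pi$ pays by Lemma 3.

Suppose (II) holds. The offline processor can either wake near the end of the round or stay on throughout it. With $m=\min\{1+W,\,(1+u)\gamma\}$, this gives
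$$w'\le v'\le w+m+(\beta-1)W+O(\eta).$$
We have
$$Rm=2m+um\le 2+2W+\rho\gamma .$$
Since $W\le u\gamma+3\eta$, we also have
$$(R-1)(\beta-1)W\le(1-\rho)\gamma+O(\eta).$$
Therefore
$$\Psi'-\Psi\le Rm+R(\beta-1)W-\gamma+O(\eta)\le 2+2W+(\beta-1)W+O(\eta),$$
which $\Pi$ again pays by Lemma 3.

After time $b$, the adversary waits until all processors are off. This must happen, or $\Pi$ would use infinite energy. The next round starts within that off period, at most $\eta$ after it begins. During the wait, $w$ is constant, $v$ grows at rate at most $1$, and $\Pi$ pays at rate at least $1$ except for a time of at most $\eta$.

Initially $\Psi=1$. After $N$ rounds, we thus have $\mathrm E(\Pi)\ge Rw-1-O(N\eta)$. Every round contains a wake-up, so $\mathrm E(\Pi)\ge N$. Hence
$$(1+O(\eta))\,\mathrm E(\Pi)\ge R\cdot\mathrm{OPT}-1,$$
and $\mathrm E(\Pi)\to\infty$ as $N\to\infty$. Since $\eta$ is arbitrary, the theorem follows. ∎

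## 4 Online Scheduling

We now match the lower bound with two processors, $M_1$ and $M_2$.

**Our Main Idea.** We keep three ingredients of earlier algorithms: postponing jobs [10], waking with a safety margin [6, 12], and sending jobs that do not fit to a second processor [6, 12]. The difference lies in when processors are switched off.

Processor $M_1$ is governed by a timer and may go off with work still pending. Thus it never extends its on-time for a distant deadline. Processor $M_2$ is switched on when the slack becomes negative, and off only when the slack has recovered to $1+u$. This keeps its wake-ups far apart. All slacks are measured on a simulated processor.

### 4.1 Our Algorithm

The algorithm $\mathcal G$ simulates a *virtual processor* $V$, which receives a copy of every job. It runs EDF exactly when $M_1$ is on, and it continues to work on jobs that are overdue.

A *$d$-job* is a job with deadline at most $d$. Let $X(t,d)$ be the remaining work on $V$ at time $t$ of the $d$-jobs that have arrived by time $t$. The *slack* is
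$$s(t)=\min\{\,d-t-X(t,d):X(t,d)>0\,\},$$
with $s(t)=\infty$ if $V$ has no pending job. At each time $t$, after passing the new jobs to $V$, the algorithm applies the following rules in order.

**(A) Switching on.**

1. If $M_1$ is off and $s(t)\le u$, switch it on and set the timer to $t+1+u$.
2. If $M_2$ is off and $s(t)<0$, switch it on and cancel the timer.

**(B) Scheduling.**

1. Take the new jobs in any order. Assign a job to $M_1$ if $M_1$, running from time $t$, can finish it and all its other unfinished jobs on time. Otherwise assign it to $M_2$.
2. Each processor that is on runs EDF on its own jobs.

**(C) Switching off.**

1. If $M_2$ is on and $s(t)\ge1+u$, switch it off and set the timer to $t+1$.
2. If the timer expires at $t$, switch $M_1$ off if $s(t)>u$. Otherwise reset the timer to $t+1+u$.

The function $s$ is right-continuous. It is a step function while $M_1$ is on, and decreases at rate $1$ between arrivals while $M_1$ is off. So the rules are well defined. Note that $s>u$ whenever $M_1$ is off, and that $M_1$ is on whenever $M_2$ is.

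### 4.2 The Analysis

An *alarm* is a maximal interval during which $M_2$ is on. We call $D$ *overloaded* at time $t$ if $X(t,D)>\max\{0,D-t\}$. Thus $s(t)<0$ exactly when some $D$ is overloaded at $t$.

**Lemma 5.** *Let $[\ell,r)$ be a maximal on-interval of $M_1$, and let $D$ be overloaded at $t\in[\ell,r)$.*

- *(a) At every time in $[\ell,\max\{t,D\}]$, $V$ is executing a $D$-job. The alarm containing $t$ ends after $D$.*
- *(b) $D>\ell+u$. Moreover, $D>e+1+u$ for every $e\in[\ell,t]$ at which an alarm ends.*

*Furthermore:*

- *(c) Throughout an alarm that ends at $e$, $V$ is executing $(e+1+u)$-jobs.*

**Lemma 6.** *Algorithm $\mathcal G$ meets all deadlines.*

We cut each maximal on-interval $[\ell,r)$ of $M_1$ into *blocks*. Suppose it contains $n\ge1$ alarms, the last of which ends at $e$. Then $[\ell,e+1)$ is a *heavy* block. We put $x=e-\ell$ and give this block the *value* $1+x$.

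By the timer rules, the rest of the on-interval (all of it, if there is no alarm) splits into intervals of length $1+u$, each starting with slack at most $u$. These are the *light* blocks, and each has value $1$.

**Lemma 7.** *In a heavy block $[\ell,e+1)$ with $n$ alarms, $V$ executes $(e+1+u)$-jobs throughout $[\ell,e)$. Moreover, $1+x\ge n(1+u)$ and $x\ge nu$.*

*Proof.* Let $D$ be overloaded at the start of the last alarm. Then $D<e$, so Lemma 5(a) proves the first claim up to the start of that alarm. Lemma 5(c) proves it during the alarm.

By Lemma 5(a) and (b), the first alarm ends after $\ell+u$, and each later alarm ends more than $1+u$ after the previous one. So $x\ge u+(n-1)(1+u)$, which gives both inequalities. ∎

The next lemma is the core of the analysis. The difficulty is that an offline schedule may execute a job long before or after $V$ does, for example to fill a gap in which it stays on anyway. The proof therefore keeps one account for every deadline.

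**Lemma 8.** *The total value of all blocks is at most the base cost of any feasible single-processor schedule $\mathcal O$.*

*Proof.* Let $Y(t,d)$ be the remaining work in $\mathcal O$ of the $d$-jobs that have arrived by time $t$. Then $Y(t,d)-X(t,d)$ equals the work done on $d$-jobs by $V$ minus that done by $\mathcal O$. In particular, it is continuous in $t$.

Call $\mathcal O$ *dormant* at $t$ if its processor is off and $X(t,d)\le Y(t,d)$ for all $d$. While $\mathcal O$ is off, $Y-X$ does not decrease. So the dormant times of each off period form a final segment of that period, possibly empty. The initial off period is entirely dormant.

In every other off period, place a *mark* at the first dormant time, if there is one. There are at most as many marks as wake-ups, and $\mathcal O$ can pass from non-dormant to dormant only at a mark.

Let $F(t)$ be the on-time of $\mathcal O$ up to $t$ plus the number of marks up to and including $t$. Define
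$$\Lambda(t,d)=F(t)+Y(t,d)-X(t,d),\qquad \Phi(t)=\min_d\Lambda(t,d).$$
We use three facts.

**(F1)** $\Lambda(t,d)$ is the sum of three nonnegative quantities, each nondecreasing in $t$: the number of marks, the on-time of $\mathcal O$ not spent on $d$-jobs, and the work of $V$ on $d$-jobs.

**(F2)** $\Phi(t)=\min_{d\ge t}\Lambda(t,d)$. Indeed, for $d<t$ we have $Y(t,d)=Y(t,t)=0$ and $X(t,d)\le X(t,t)$.

**(F3)** If $M_1$ is on and $\mathcal O$ is non-dormant throughout $[t,t')$, then $\Phi(t')\ge\Phi(t)+t'-t$.

To prove (F3), note that $\Phi$ is the minimum of finitely many piecewise linear functions with only upward jumps. One of them is $F$, obtained by taking $d$ below all deadlines. At all but finitely many times, the slope of $\Phi$ equals that of every function attaining the minimum. There are two possibilities at such a time.

- If $X>Y$ for some $d$, then every minimizing $d$ has $X>0$. So $V$ is executing a $d$-job, and the slope is at least $1$ by (F1).
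- Otherwise $F$ attains the minimum. Since $\mathcal O$ is non-dormant, it is on, and the slope is $1$.

Now number the blocks $[\ell_i,r_i)$ in order of time, and let $G_i$ be the total value of the first $i$ blocks. We prove by induction that
$$\Lambda(r_i,d)\ge G_i\qquad\text{for all }d\ge r_i+u. \tag{3}$$
For $i=0$, take $r_0=-\infty$ and $G_0=0$, and use $\Lambda\ge0$. Consider block $i\ge1$.

**Case 1: there is a mark in $(r_{i-1},r_i]$.** Let $d\ge r_i+u$. By (F1), the mark adds $1$ to $\Lambda(\cdot,d)$. If the block is heavy, then $r_i+u=e+1+u$, so by Lemma 7 the work of $V$ adds a further $x$. In either case $\Lambda(r_i,d)\ge G_i$.

**Case 2: there is no such mark, and the block is light.** Put $t=\ell_i+u$, so that $r_i=t+1$. Since $s(\ell_i)\le u$, some $d$ satisfies $X(\ell_i,d)>0$ and $X(\ell_i,d)\ge d-t$.

If $\mathcal O$ is dormant at $\ell_i$, the same two inequalities hold for $Y$, so $\mathcal O$ must be on at some time in $[\ell_i,t]$. In any case, $\mathcal O$ is non-dormant at some time in $[\ell_i,t]$. As there is no mark, it is non-dormant throughout $[t,r_i)$.

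Since $t\ge r_{i-1}+u$, the induction hypothesis, (F1) and (F2) give $\Phi(t)\ge G_{i-1}$. By (F3), $\Phi(r_i)\ge G_{i-1}+1=G_i$.

**Case 3: there is no such mark, and the block is heavy.** Let $D$ be overloaded at the start of its last alarm. By Lemma 5, we have $r_{i-1}+u\le\ell_i+u<D<r_i$, and $V$ executes $D$-jobs throughout $[\ell_i,D]$. The induction hypothesis, (F1) and (F2) give
$$\Phi(D)\ge G_{i-1}+D-\ell_i .$$
Moreover, $X(D,D)>0=Y(D,D)$. So $\mathcal O$ is non-dormant at $D$, and hence throughout $[D,r_i)$. By (F3), $\Phi(r_i)\ge G_{i-1}+r_i-\ell_i=G_i$.

This proves (3). For large $t$ we have $X=Y=0$, so $\Lambda(t,d)=F(t)$ is at most the base cost of $\mathcal O$. The lemma follows from (3) and (F1). ∎

**Theorem 9.** *For every $\rho\in(0,1]$ and every input satisfying Condition (1), algorithm $\mathcal G$ meets all deadlines on two processors without migration and uses energy at most $R(\rho)\cdot\mathrm{OPT}$.*

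*Proof.* Feasibility is Lemma 6. A light block has at most one wake-up and length $1+u$, so its base cost is at most $2+u=R$.

In a heavy block, $M_1$ has base cost $2+x$ and $M_2$ has base cost at most $n+x$. By Lemma 7,
$$u(1+x)+(1+u)(\beta-1)x\ \ge\ n\rho+(\beta-1)n\rho\ =\ n .$$
So the base cost of the block is at most
$$2+2x+n\le R(1+x)+(R-1)(\beta-1)x .$$

Let $C$ be the total size of the jobs, and $G$ the total value of the blocks. By Lemma 7, the numbers $x$ sum to at most $C$. Hence
$$\mathrm E(\mathcal G)\le RG+(R-1)(\beta-1)C+(\beta-1)C=R\big(G+(\beta-1)C\big).$$
By Lemmas 2 and 8, $G+(\beta-1)C\le\mathrm{OPT}$. ∎

Since $\mathcal G$ is online, the theorem also gives the guarantee required in [6]. The energy spent up to any time $t$ is at most $R$ times the optimum for the jobs that have arrived by $t$.

### 4.3 The Number of Processors versus Energy

Now the input consists of $k$ streams, each satisfying Condition (1), and each job reveals its stream on arrival. As in [7], we compare with the best schedule that gives every stream its own processor. Against this benchmark, [7] gives a $4\lceil k/(h-k)\rceil$-competitive non-migratory algorithm on $h>k$ processors.

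**Theorem 10.** *Consider deterministic non-migratory algorithms for $k$ streams on $h$ processors.*

- *(a) If $h\ge2k$, the optimal competitive factor is exactly $R(\rho)$.*
- *(b) If $h>k$, every competitive factor is at least $\max\left\{R(\rho),\ \rho\left(\frac{k}{4(h-k)}-\frac12\right)\right\}$.*
- *(c) If $h=k$, no finite factor is possible.*

Together with [7], this shows that for fixed $\rho$ the optimal factor is $\Theta(\lceil k/(h-k)\rceil)$.

## 5 Conclusion

For deterministic algorithms without migration, a second processor reduces the competitive factor of a single stream from unbounded to $(3+\sqrt{1+4\rho})/2$, and further processors do not help. Two questions remain. For $k<h<2k$, we have determined the factor only up to a constant depending on $\rho$. Also, our lower bounds use the fact that even a barely started job is bound to its processor. We do not know the optimal factor when a job may be restarted from scratch elsewhere.

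## Appendix A: The Offline Optimum

*Proof of Lemma 2.* Let the given schedule have total on-time $L$, and let $S$ be the closure of the set of times at which some processor is on. The number $K$ of components of $S$ is at most the number of wake-ups.

For a finite union of intervals $S'$, let $\delta(S')$ be the least amount of work left undone by one processor that may run only during $S'$. Keeping one executing job at each time shows that $|S|+\delta(S)\le L$.

Fix a bounded closed interval containing $S$ and all job windows. Within it, consider all unions $S'\supseteq S$ of at most $K$ closed intervals. Choose one that minimizes $|S'|+\delta(S')$ and, subject to that, maximizes $|S'|$. It exists by compactness, since both quantities are continuous in the endpoints. It suffices to show that $\delta(S')=0$, for then $S'$ supports a complete schedule with at most $K$ wake-ups and on-time at most $L$.

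Suppose instead that a best partial schedule on $S'$ leaves a job $j$ unfinished. Call a job *reachable* if it is $j$, or if it is executed for a positive time within the window of a reachable job. The windows of the reachable jobs cover an interval $I$. A sufficiently small amount of free processor time in one of these windows can be passed to $j$, by shifting work along a chain of reachable jobs.

By optimality, $S'\cap I$ is therefore filled with reachable jobs. Their total size exceeds $|S'\cap I|$, since $j$ is unfinished, and is at most $|I|$ by Condition (1). So some reachable window has a part of positive length outside $S'$. That window also meets $S$ in positive length, because the given schedule executes its job.

We can thus extend an interval of $S'$ slightly inside this window and reduce $\delta$ by the same amount. This contradicts the choice of $S'$. ∎

## Appendix B: Problem Lower Bound

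*Proof of Lemma 3.* We first check that the construction is legal, then bound the cost of $\Pi$, and finally give the offline schedule in (II).

**The stacking stage.** The windows of $j_1,j_2,\dots$ are nested. So the $\mu$ in (2) is the largest size that a job with window $[a_{n+1},d_{n+1}]$ can have without violating Condition (1), provided $\mu\ge0$. An urgent job of that size is also allowed. The job $j_0$ does not interfere, since it can be executed before time $0$. At most $2/p$ jobs $j_i$ with $i\ge1$ are released, so $2n\varepsilon\le p$ throughout.

We claim that $\mu\ge\varepsilon$, and that an urgent job of size $\mu$ at time $a_{n+1}$ forces the second wake-up at that time. There has been only one wake-up before $a_{n+1}$, so $j_0,\dots,j_n$ were all started on the same processor $M$.

Let $i$ attain the minimum in (2). By time $a_i$, job $j_{i-1}$ has been executed for at most $\varepsilon$. So within $[a_i,d_{i-1}]$, processor $M$ must do at least $c_{i-1}-\varepsilon+\sum_{l=i}^nc_l$ work. We have $d_{i-1}-c_{i-1}+\varepsilon\le d_i-\varepsilon$, also for $i=1$. Hence $M$ has at most $\mu-\varepsilon$ free time in this interval.

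Since $\Pi$ meets all deadlines, $\mu\ge\varepsilon$. The window of the urgent job lies in the same interval, so $M$ cannot execute it. This proves the claim.

**The reference processor.** Suppose that $\tau\ge\varepsilon$. Let $j_n$ be the last of the jobs $j_i$, possibly followed by the urgent job. Let $W_1$ be the total size of $j_0$ and all jobs of the stacking stage. Job $j_n$ must be started by time $d_n-c_n$, so
$$\tau\le d_n-c_n+\varepsilon=T-\sum_{l=1}^nc_l+(2n-1)\varepsilon .$$
This gives
$$\tau\le T/2+\varepsilon<T\qquad\text{and}\qquad\tau\le T-W_1+2\eta. \tag{4}$$

All jobs of the stage therefore arrive by time $\varepsilon+c_1$. So after time $0$, the reference processor is busy exactly during $[\varepsilon,f)$, where $f=\varepsilon+W_1-\eta$. We have $\tau\le f\le T$, and $Z(t)=\max\{0,f-t\}$ for $t\ge\tau$.

In particular, a closing job has size at least $\eta$, and the reference processor can finish it at time $b$. So Condition (1) holds in Case 2. In Case 1 it holds because the at most two jobs fit in $[T-\eta,T]$ and $[T,b]$.

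Before $\tau$, algorithm $\Pi$ has worked on one processor only, starting at time $0$. Hence
$$Z_\Pi(\tau)\ge W_1-\tau>Z(\tau). \tag{5}$$
If the last job of the stage is not $j_1$, then it has size at most $p$, and all the other jobs are bound to $M$. Since $\eta>p+\varepsilon$, we then have
$$Z_\Pi(t)\ge W_1-p-t>Z(t)\qquad\text{for all }t\in[\tau,f]. \tag{6}$$

**The cost of $\Pi$.** In Case 1, if no second job is released, then $\Pi$ pays one wake-up and on-time at least $T\ge U-\eta$, which is (I). Otherwise it pays two wake-ups, and $W=2\eta$. In Case 2 with $\tau<\varepsilon$, it pays two wake-ups, and $W=\eta$. Both meet the bound in (II).

Now consider Case 2 with $\tau\ge\varepsilon$. If $\Pi$ makes three wake-ups before $b$, its base cost is at least $3+W\ge2+2W-\eta$, since $W\le1+\eta$.

This happens whenever a closing job is released. Indeed, exposed times form intervals of positive length, so the chosen $t$ exists and is later than $\tau$. At that time either no processor is on, or only one is on and more than $b-t$ work remains. In both situations another wake-up is needed.

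We are left with the situation in which there are exactly two wake-ups and no exposed time. Then $W=W_1$. By (5), two processors are on at $\tau$, so the first of them has been on since time $0$. Thus some processor is on throughout $[0,T)$.

- If the last job is $j_1$, the on-time is at least $T=2W-2\eta$.
- Otherwise, by (6), two processors are on throughout $[\tau,f)$. By (4), the on-time is at least $T+f-\tau\ge2W-3\eta$.

This proves the cost bound in (II).

**The offline schedule.** Raise to $t^*=b-W-2\eta$ every arrival time that is smaller. To preserve Condition (1), it suffices that for each deadline $d$ of the round, the $d$-jobs have total size at most $d-t^*$. Equivalently, the jobs with later deadlines must have total size at least $T-\eta-d$.

This is trivial for $d\ge T$. For $d=d_i$ with $i\ge2$, it follows from $c_1+\dots+c_{i-1}\ge T-d_i$. For the urgent job, let $i$ attain the minimum in (2). Then
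$$\mu=d_{n+1}-a_i-2(n+1-i)\varepsilon\ge d_{n+1}-a_{n+1}-p .$$
So its deadline $d$ is at least $d_{n+1}-p$. The jobs $j_1,\dots,j_n$ have later deadlines, and their total size is at least $T-d_{n+1}\ge T-p-d$. Lemma 1 completes the proof. ∎

## Appendix C: Online Scheduling

*Proof of Lemma 5.* We first show that at every $t'\in[\ell,t]$, processor $V$ has an unfinished $D$-job that arrived strictly before $t'$. If not, take the last $t'\in[\ell,t]$ at which this fails. Then $V$ executes $D$-jobs throughout $(t',t)$. By Condition (1), the $D$-jobs arriving from $t'$ on have total size at most $\max\{0,D-t'\}$. Hence $X(t,D)\le\max\{0,D-t\}$, a contradiction.

(a) The claim just proved covers $[\ell,t]$. The quantity $X(t',D)-(D-t')$ never decreases in $t'$. So if $t\le D$, then $D$ remains overloaded throughout $[t,D]$. During this time $M_2$ is on, hence so is $M_1$, and $V$ executes $D$-jobs.

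(b) Just before $\ell$, the slack exceeded $u$. The $D$-jobs that arrived before $\ell$ have positive remaining work at $\ell$, so $D-\ell>u$. Similarly, at the end $e$ of an alarm we have $s(e)\ge1+u$ and $X(e,D)>0$, so $D-e>1+u$.

(c) At any time $t'$ of the alarm, $s(t')<1+u$. So some $d$ satisfies $X(t',d)>0$ and $d-t'-X(t',d)<1+u$, and $V$ is executing a $d$-job. The quantity $d-t'-X(t',d)$ does not increase while $V$ is on and has pending $d$-jobs. The alarm therefore lasts until these jobs are finished, and $e\ge t'+X(t',d)>d-1-u$. ∎

*Proof of Lemma 6.* Let $X_1$ and $s_1$ be the analogues of $X$ and $s$ for the jobs assigned to $M_1$. Processor $M_1$ runs EDF at the same times as $V$, on a subset of its jobs. So $X_1\le X$, and hence $s_1\ge s$.

Rule (B1) preserves $s_1\ge0$. Running EDF does not decrease $s_1$. While $M_1$ is off, $s_1\ge s>u$. So $s_1\ge0$ at all times, and $M_1$ misses no deadline.

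If a job $j$ is assigned to $M_2$ at time $t$, then some $D\ge d_j$ satisfies
$$X(t,D)\ge X_1(t,D)+c_j>D-t .$$
By Lemma 5(a), $M_2$ is on throughout $[t,D]$, which contains the window of $j$. So $M_2$ is on whenever one of its jobs can be executed. Its jobs satisfy Condition (1), so it misses no deadline by Lemma 1. ∎

*Proof of Theorem 10.* Applying Theorem 4 to a single stream gives the lower bound $R(\rho)$ for every $h$. If $h\ge2k$, we run a separate copy of $\mathcal G$ for each stream. This proves (a).

For (b) and (c), let $q=h-k$ and fix $p\in(0,1)$. At each time $i=0,\dots,N-1$, release the job $(i,N,p)$ in every stream. A dedicated processor can execute its stream in $[N-Np,N]$. So the benchmark is at most $k(1+\beta Np)$.

Call the intervals $[i,i+p)$ *bursts*. We claim that at any time $t\in(0,N)$ outside the bursts, at most $q$ processors hold a started but unfinished job. Otherwise, add the urgent job $(t,N,N-t)$ to every stream. Each stream still satisfies Condition (1), since its earlier jobs could have been completed by $t$. The urgent jobs occupy $k$ processors throughout $[t,N)$, and none of these can hold another unfinished job. So more than $k+q=h$ processors would be needed, which proves the claim.

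Hence at most $qN$ work is done outside the bursts. If $m_i$ processors are on at some time in burst $i$, it follows that
$$p\sum_im_i\ge kNp-qN .$$
Each of these $m_i$ processors is either woken in $[i-1+p,\,i+p)$ or is on throughout $[i-1+p,\,i)$. These charges are disjoint for different $i$, so the energy is at least $(1-p)\sum_im_i$. Letting $N\to\infty$, the competitive factor is at least
$$\rho\cdot\frac{1-p}{p}\cdot\Big(1-\frac{q}{kp}\Big).$$

If $q=0$, letting $p\to0$ proves (c). If $0<q<k/2$, the choice $p=2q/k$ gives $\rho\left(\frac{k}{4q}-\frac12\right)$. If $q\ge k/2$, that expression is not positive. This proves (b). ∎
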